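# Unrealizable Learning through a Chain of Binary Perceptrons

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A perceptron with $N$ binary weights learns from a larger teacher through $n-1$ assistants of equally spaced sizes. Each machine minimizes its training error on the labels of its predecessor, and all use the same $\alpha N$ Gaussian inputs. The ratio $\gamma^2$ of student to teacher size is kept away from 0 and 1, and there are at least 1.45 examples per teacher weight. For $n\alpha\to\infty$ with $n\alpha=o(\sqrt N\ln N)$ it is proved that
$$\epsilon_g-\epsilon_{opt}\sim\frac{81\pi}{64}\,\frac{(1-\gamma^2)^{3/2}}{\gamma^3}\,\frac{\ln^2(n\alpha)}{n\alpha^2}.$$
Thus at large $\alpha$ one assistant halves the excess error, and at fixed $\alpha$ a long chain drives it to zero without new examples. For bounded $\alpha$ there is a transition at $n_c\sim\frac{3\pi(1-\gamma^2)}{2\alpha\gamma^3}\sqrt N\ln N$. Above it the student is exactly optimal with high probability. Slightly below it the student has $N^{\frac32(1-n/n_c)+o(1)}$ wrong weights.

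## 1. Introduction

A network can be compressed by training a smaller one to reproduce its outputs. Sporre [1] studied this for binary weights and observed that the part of the teacher which the student lacks acts as Gaussian noise. A binary perceptron learns a teacher of its own size exactly from a finite number $\alpha$ of examples per weight [2],[3]. With a larger teacher, the replica calculation of [1] gives no transition to optimal learning, only a $(\ln\alpha/\alpha)^2$ decay of the excess error. An upper bound of this form is obtained in [4], and other kinds of noise are treated by the replica method in [5].

Noise that comes from a difference in size can be administered in small doses, by placing machines of intermediate size between teacher and student. The question in this paper is whether that helps. The assistants bring no new examples, and each hands its own mistakes on to the next.

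Teacher assistants were introduced for deep networks by Mirzadeh et al. [6], who observed gains, while Cho and Hariharan [7] observed none. The theoretical arguments in [6] and [8] compare upper bounds under assumed learning rates. A gain from repeated distillation is proved in [9], but for ridge regression with models of equal size and with the true labels mixed in at each step. I know of no earlier exact learning curve for a chain of shrinking classifiers. For least squares regression with real outputs the chain would have no effect, since nested orthogonal projections compose to the last one.

With binary weights, the damage done in one step turns out to be quadratic in the number of inputs removed, up to logarithms. Many small steps are therefore better than one large step. The main difficulty in proving this is that every assistant has been fitted to the inputs on which it then teaches.

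The model is defined in section 2. The learning curve is given in section (2.1) and the transition to optimal learning in section (2.2). Section (3.1) considers a single step, and the two theorems are proved in sections (3.2) and (3.3). The reuse of the training set is controlled in appendix A, and the sharp estimates for one step are derived in appendix B. No replica ansatz is used.

## 2. A Chain of Large Binary Perceptrons.

The teacher has weights $v\in\{\pm1\}^M$, where $M=N+nm$. Machine number $i=0,\dots,n$ has $N_i=M-im$ weights and reads the first $N_i$ components of an input $\xi\in\mathbb R^M$,
$$\sigma(w,\xi)=\operatorname{sgn}\sum_{j\le N_i}w_j\xi_j ,\qquad w\in\{\pm1\}^{N_i}.$$
Independent standard Gaussian inputs $\xi^1,\dots,\xi^P$, with $P=\alpha N$, are drawn once. Starting from $w^{(0)}=v$, the vector $w^{(i)}$ is chosen uniformly among the minimizers of
$$E_i(w)=\#\{\mu:\ \sigma(w,\xi^\mu)\ne\sigma(w^{(i-1)},\xi^\mu)\}.\tag{2.1}$$
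Only labels pass from one machine to the next. The student is $w^{(n)}$, so $n=1$ is direct training.

Put $\gamma=\sqrt{N/M}$ and $R=N^{-1}\sum_{j\le N}w^{(n)}_jv_j$. The student disagrees with the teacher on a new input with probability
$$\epsilon_g=\pi^{-1}\arccos(\gamma R),\tag{2.2}$$
and $R=1$ gives $\epsilon_{opt}$. A weight is *wrong* if it differs from the teacher's, and a machine is *optimal* if it has no wrong weight.

**Standing assumptions.** Throughout, $N\to\infty$, $\gamma$ stays in a compact subset of $(0,1)$, and
$$\liminf\frac PM>\alpha_0\equiv\sup_{0<r<1}\frac{h(r)}{-\ln(1-\frac2\pi\arcsin\sqrt r)}\approx1.448 .\tag{2.3}$$
Here $h$ is the binary entropy in nats, and $\alpha_0$ is the annealed bound of [2] for realizable learning. The letters $c,C$ denote positive constants independent of $N$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1. The Learning Curve

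The relevant load is the number of examples per input removed in one step, $\Lambda$. Define
$$\Lambda=\frac Pm=\frac{n\alpha\gamma^2}{1-\gamma^2},\qquad \rho=\frac{81\pi^2}{128}\left(\frac{\ln\Lambda}{\Lambda}\right)^2.\tag{2.1.1}$$

**Theorem 1.** *Let $n\alpha\to\infty$ and $n\alpha=o(\sqrt N\ln N)$. Then w.h.p. the student has $(1+o(1))\,n\rho N$ wrong weights, and*
$$\epsilon_g-\epsilon_{opt}=(1+o(1))\,\frac{81\pi}{64}\,\frac{(1-\gamma^2)^{3/2}}{\gamma^3}\,\frac{\ln^2(n\alpha)}{n\alpha^2}.\tag{2.1.2}$$

Either $n$ or $\alpha$ may be held fixed. Since $n\alpha$ may grow arbitrarily slowly, the theorem also covers the limit in which $N\to\infty$ is taken first. For $n=1$ it gives the decay predicted in [1], with its coefficient. Up to a bounded factor, a chain of $n$ steps is worth $\sqrt n$ times as many examples.

### 2.2. The Transition to Optimal Learning

By Theorem 1, direct training is not optimal even when $\alpha\to\infty$, as long as $P=o(N^{3/2}\ln N)$. A chain reaches optimal learning with $P$ proportional to $N$. Let
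$$n_c=\frac{3\pi}{2}\,\frac{M-N}{P}\,\sqrt M\ln M .\tag{2.2.1}$$

**Theorem 2.** *Let $\alpha$ be bounded and $n/n_c\to\lambda\in(0,\infty]$. The following hold w.h.p.*

*(a) If $\lambda>1$, every machine in the chain is optimal.*

*(b) If $\lambda<1$, some machine in the chain is not optimal.*

*(c) If $2\sqrt2/3<\lambda<1$, the student has $N^{\frac32(1-\lambda)+o(1)}$ wrong weights.*

Part (c) shows that the constant $3\pi/2$ cannot be lowered even if only the student is required to be optimal.

## 3. Training along the Chain.

### 3.1. A Single Step

Fix a step $i$, write $\nu=N_i$, and consider a *non-random* predecessor in $\{\pm1\}^{\nu+m}$. Let $u$ be its first $\nu$ weights and $y\in\{\pm1\}^P$ its labels. For $S\subset[\nu]=\{1,\dots,\nu\}$, let $u^S$ be $u$ with the weights in $S$ flipped, and put
$$a_S^\mu=\tfrac12\left[\sigma(u^S,\xi^\mu)-\sigma(u,\xi^\mu)\right],\qquad g(S)=y\cdot a_S=E_i(u)-E_i(u^S).$$
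Training maximizes the gain $g$, and $g(\emptyset)=0$.

Let $\mathcal F_i$ be generated by the first $N_i$ components of all inputs. Given $\mathcal F_i$, the labels are independent with means $\bar y^\mu=\operatorname{erf}(u\cdot\xi^\mu/\sqrt{2m})$. Hence
$$g(S)=X(S)-B(S),\qquad X(S)=(y-\bar y)\cdot a_S,\qquad B(S)=\sum_\mu|\bar y^\mu||a^\mu_S| .$$
For an $\mathcal F_i$-measurable vector $a$ and $s\geq0$, Hoeffding's inequality gives
$$\Pr\big((y-\bar y)\cdot a\ge s\mid\mathcal F_i\big)\le\exp(-s^2/2|a|^2).\tag{3.1.1}$$

The arccosine formula gives $\mathbb E|a_S-a_{S'}|^2=PD(|S\triangle S'|)$ and $\mathbb EB(S)=P\Delta(|S|)$, where
$$D(k)=\frac2\pi\arcsin\sqrt{\frac k\nu},\qquad \Delta(k)=\frac1\pi\int_{1-2k/\nu}^1\frac{\sqrt\nu\,dq}{\sqrt{m+\nu(1-q^2)}} .$$
Since $\nu(1-q^2)\le4k$ in the integral,
$$\frac{2k}{\pi\sqrt{\nu(m+4k)}}\le\Delta(k)\le\frac{2k}{\pi\sqrt{\nu m}}.\tag{3.1.2}$$

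For $|S|=k$, each term $y^\mu a^\mu_S$ equals $\pm1$ with probabilities $p_\pm$ satisfying $p_-+p_+=D(k)$ and $p_--p_+=\Delta(k)$. The Chernoff bound is therefore
$$\Pr(g(S)\ge0)\le\left(1-D+2\sqrt{p_+p_-}\right)^P\le\exp(-P\Delta^2/2D).\tag{3.1.3}$$
The last exponent is at least $c\phi(k)$ in size, where $\phi(k)=P\sqrt{k/N}\,k/(m+k)$. Long jumps can now be excluded by an annealed bound, as in [2],[4].

**Lemma 1.** *Suppose $\Lambda\to\infty$, and let $1\le k_1\le N$ satisfy $\Lambda\sqrt{k_1/N}/\ln(eM/k_1)\to\infty$. Then $\phi(k_1)\ge ck_1$, and the probability that $g(S)\ge0$ for some $|S|\ge k_1$ is at most $Ce^{-c\phi(k_1)}$.*

*Proof.* We have $\ln\binom\nu k\le k\ln(eM/k)$ and
$$\phi(k)/k\ge\tfrac12\min\{\Lambda\sqrt{k/N},\ \alpha\sqrt{N/k}\}.$$
So $\phi(k)\ge ck$ for $k\ge k_1$. For such $k$, and a small enough constant $\eta$, the bound (3.1.3) gives $\binom\nu k\Pr(g(S)\ge0)\le e^{-c\phi(k)}$ whenever $k\le\eta N$ or $\alpha\ge1/\eta$.

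In the remaining case $m/N=\alpha/\Lambda\to0$, so $p_+\le\Pr(y^\mu\ne\sigma(u,\xi^\mu))\to0$. Choose a constant $\alpha_1>\alpha_0$ with $P\ge\alpha_1M$. By (2.3) the same product is at most
$$\left[e^{h(k/\nu)/\alpha_1}(1-D+o(1))\right]^P\le\left[(1-D)^{1-\alpha_0/\alpha_1}+o(1)\right]^P\le e^{-cP},$$
and $\phi(k)\le CP$. Since $\phi$ is increasing, summing over $k\geq k_1$ finishes the proof. ∎

Call $(i,u)$ *$\varepsilon$-regular at scale $k$* if, whenever $|S|,|S'|\le k$,
$$\Big||a_S-a_{S'}|^2-PD(|S\triangle S'|)\Big|\le\varepsilon P\sqrt{\frac kN},\qquad\big|B(S)-P\Delta(|S|)\big|\le\frac{\varepsilon Pk}{\sqrt{Nm}}.\tag{3.1.4}$$
This event belongs to $\mathcal F_i$. Different steps are decided by nearly disjoint sets of examples, so they are unlikely to be irregular together. The following form of this is proved in appendix A.

**Lemma 2.** *Take $t$ distinct steps and a non-random $u$ for each. Let $0<\varepsilon\le1$, and let $1\le k_-\le k_+$ be integers with $t^2k_+\le cm$. The probability that each of the $t$ pairs fails to be $\varepsilon$-regular at some scale in $[k_-,k_+]$ is at most*
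$$\exp\left(Ctk_+\ln(eM/k_+)-c\varepsilon^2P\sqrt{tk_-/N}\right).$$

### 3.2. Sum over Paths

In this section the hypotheses of Theorem 1 are assumed. They say that $\Lambda\to\infty$ and $\rho N\to\infty$. Put $\ell=\ln(1/\rho)\sim2\ln\Lambda$ and
$$V=\tfrac2\pi P\sqrt\rho,\qquad H_i=\rho N_i\ell,\qquad \bar H=\rho N\ell,\qquad\bar k=\lceil\rho Nn^{2/3}\ell\rceil .$$
From $\Lambda\sqrt\rho\asymp\ell$ and $n\le\Lambda\asymp n\alpha$ one finds
$$V\asymp m\ell,\qquad\frac{\bar k}{m}\le\frac{C\ell^3}{\Lambda^{1/3}},\qquad\frac{\bar H}V\to0,\qquad\frac{n\bar H}{V}\asymp\frac{\ell^2}{\alpha^2},\qquad\phi(\bar k)\asymp n\bar H\ell^{3/2}.\tag{3.2.1}$$
Here *regular* will mean $\varepsilon$-regular at all scales from $\lceil\rho N\rceil$ to $\bar k$. The next lemma is proved in appendix B.

**Lemma 3.** *For every $\eta>0$ there is $\varepsilon>0$ such that the following holds for large $N$. If $(i,u)$ is regular and $|S|=x\rho N_i\le\bar k$, then*
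$$\Pr(S\text{ maximizes }g\mid\mathcal F_i)\le\rho^{|S|}e^{-H_i(I(x)-\eta)},\qquad I(x)=\frac{(x-1)^2}{8(1+x)}.\tag{3.2.2}$$

A *path* is a sequence of sets $S_i\subset[N_i]$. It determines non-random machines: start from $v$, and at step $i$ truncate and then flip $S_i$. The chain follows a random path.

The dependence between steps is handled by revealing the inputs in the order opposite to training, $\mathcal F_n\subset\dots\subset\mathcal F_0$. If events $O_i\in\mathcal F_{i-1}$ satisfy $\Pr(O_i\mid\mathcal F_i)\le p_i$ for constants $p_i$, then conditioning successively, smallest $i$ first, gives
$$\Pr\Big(\bigcap_iO_i\Big)\le\prod_ip_i.\tag{3.2.3}$$
For a fixed path this applies to the event that step $i$ is regular and $S_i$ maximizes its gain.

*Proof of Theorem 1.* Fix $\eta>0$ and take $\varepsilon$ from Lemma 3. Call a path *short* if $\sum|S_i|\le K\equiv2n\rho M$. There are at most $(enM/K)^K\le e^{Cn\bar H}$ short paths.

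*A good event.* Put $t=\lceil C_\varepsilon(n\bar H/V)^2\rceil$ with $C_\varepsilon$ large, so that $t=O(\ell^4)$. Let $\mathcal G$ be the event that along every short path

1. no set of size at least $\bar k$ has nonnegative gain at any step, and
2. fewer than $t$ steps are irregular.

By Lemma 1 and (3.2.1), the first property fails with probability at most $Cn\exp(Cn\bar H-cn\bar H\ell^{3/2})$. Since $t^2\bar k=o(m)$ and $t\bar k\ell=o(V)$, Lemma 2 shows that the second fails with probability at most $2^n\exp(Cn\bar H-c\varepsilon^2V\sqrt t)$. Hence $\mathcal G$ holds w.h.p. Also,
$$\frac{(t-1)\bar k\ell}{n\bar H}=O\left(\frac{\ell^5}{\alpha^4n^{1/3}}\right)\to0 .\tag{3.2.4}$$

*The number of flips.* For the actual path, let $j_*$ be the first $j$ with $\sum_{i\le j}|S_i|>K$, or $n$ if there is none. The predecessors in steps $i\le j_*$ belong to a short path. So on $\mathcal G$ these steps have $|S_i|\le\bar k$, and the set $Q$ of irregular ones has at most $t-1$ elements.

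Let $x_i=|S_i|/(\rho N_i)$, and let $d_i=|S_i\cap\bigcup_{l<i}S_l|$ count repeated flips. Define
$$W=\sum_{i\le j_*}\left[H_iI(x_i)+\ell d_i/3\right].$$
To bound $\mathbb E[e^W;\mathcal G]$, sum over the values of $j_*$, of $Q$ and of the path up to $j_*$. Apply (3.2.2) and (3.2.3) to the steps outside $Q$, and sum over the sets $S_i$, last one first. At most $K$ weights have been flipped before step $i$. A step outside $Q$ therefore contributes at most
$$e^{\eta H_i}\sum_{S_i}\rho^{|S_i|}e^{\ell d_i/3}\le e^{\eta H_i}(1+\rho)^M(1+\rho^{2/3})^K\le e^{\eta H_i+2\rho M},$$
where $n\rho^{2/3}\to0$ was used. A step in $Q$ contributes at most $e^{C\bar k\ell}$. With (3.2.4) this gives
$$\mathbb E[e^W;\mathcal G]\le n2^n\exp\big((C\eta+o(1))\,n\bar H\big).$$

The variable $W$ does not depend on $\eta$, and $\bar H\to\infty$. Markov's inequality thus shows that $W/(n\bar H)\to0$ in probability. Since $|x-1|\le\delta+C_\delta I(x)$ for every $\delta>0$, w.h.p.
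$$\sum_{i\le j_*}|x_i-1|=o(n),\qquad\sum_{i\le j_*}d_i=o(n\rho N).\tag{3.2.5}$$
In particular $\sum_{i\le j_*}|S_i|<K$, so $j_*=n$.

*The location of the flips.* By changing signs of input components we may take $v=(1,\dots,1)$. The law of $(S_1,\dots,S_i)$ is then invariant under permutations of $[N_i]$. Given $|S_i|$, the number $|S_i\cap[N]|$ is hypergeometric with mean $x_i\rho N$ and variance at most its mean. Hence
$$\mathbb E\sum_{i:\,x_i\le2}\big||S_i\cap[N]|-x_i\rho N\big|\le n\sqrt{2\rho N}=o(n\rho N).$$
By (3.2.5), the steps with $x_i>2$ contain $o(n\rho N)$ flips. It follows that w.h.p. $\sum_i|S_i\cap[N]|=(1+o(1))n\rho N$.

The number of wrong student weights differs from this sum by at most $2\sum d_i$. Thus $1-R=(2+o(1))n\rho\to0$, and expanding (2.2) at $R=1$ gives (2.1.2). ∎

### 3.3. Close to the Transition

Now the hypotheses of Theorem 2 are assumed. Put $k_1=\lceil N^{1/4}\rceil$ and $m_c=(M-N)/n_c\asymp\sqrt N/\ln N$. Lemma 1 applies, with a bound $Ce^{-cN^{1/4}}$.

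*Proof of (a).* It suffices that along the empty path every nonempty set has negative gain. For $k\le k_1$, (3.1.2) gives
$$\frac{P\Delta^2}{2D}\ge\frac{(1-o(1))Pk^{3/2}}{\pi\sqrt M(m+4k)}=\left(\tfrac32-o(1)\right)k^{3/2}\,\frac{m_c}{m+4k}\,\ln N ,\tag{3.3.1}$$
and $m_c/(m+4k)\to\lambda$. By (3.1.3), a step fails with probability at most $N^{1-\frac32\min(\lambda,2)+o(1)}$. The number of steps is $N^{1/2+o(1)}$ if $\lambda<\infty$, and at most $M$ in any case. A union bound finishes the proof. ∎

For the rest of the section $0<\lambda<1$. Put $\kappa=3\lambda/2$ and $U_i=2P/(\pi\sqrt{N_i})$. *Regular* now means $\varepsilon$-regular at all scales from 1 to $k_1$, with $\varepsilon=1/\ln N$. A path is now *short* if it has at most $K=N^{0.1}$ flips.

There are at most $\exp(N^{0.1+o(1)})$ short paths. By Lemma 1 and by Lemma 2 with $t=1$, w.h.p. every step of every short path is regular and has no maximizer larger than $k_1$. Call this event $\mathcal G$. At a regular step,
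$$\frac{B(\{j\})^2}{2U_i}\sim\kappa\sqrt{\frac M{N_i}}\,\ln N,\qquad\Pr(g(S)\ge0\mid\mathcal F_i)\le N^{-(\kappa-o(1))|S|}\quad(|S|\le k_1),\tag{3.3.2}$$
by (3.1.1), (3.1.2) and (3.3.1). A matching lower bound is proved in appendix B.

**Lemma 4.** *Fix $\kappa'>\sqrt2$. At a regular step,*
$$\Pr\Big(\max_jX(\{j\})>\sqrt{2\kappa'U_i\ln N}\ \Big|\ \mathcal F_i\Big)\ge N^{1-\kappa'-o(1)} .$$

*Proof of (b).* Choose $\kappa'$ with $\max(\kappa,\sqrt2)<\kappa'<3/2$. A positive fraction of the steps have $\kappa\sqrt{M/N_i}\le(\kappa+\kappa')/2$. If such a step is regular, (3.3.2) and Lemma 4 show that $\emptyset$ is a maximizer with conditional probability at most $1-N^{1-\kappa'-o(1)}$. A short path leaves at least $cn$ of these steps empty. By (3.2.3), every short path satisfies
$$\Pr(\text{the chain follows it},\ \mathcal G)\le\exp\big(-N^{3/2-\kappa'-o(1)}\big).\tag{3.3.3}$$
Apply this to the empty path. ∎

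*Proof of (c).* Here $\kappa>\sqrt2$, so $\zeta=3/2-\kappa$ lies in $(0,0.09)$. Define $j_*$ and $d_i$ as before, with the new $K$, and put $\Sigma=\sum_{i\le j_*}|S_i|$. For a constant $s<\zeta$ let
$$W=\ln N\sum_{i\le j_*}\left(d_i/2-s|S_i|\right).$$
Sum over paths as in section (3.2), now using (3.3.2). Each step contributes at most
$$\exp\big((M+KN^{1/2})N^{-\kappa-s+o(1)}\big).$$
Hence $\mathbb E[e^W;\mathcal G]\le n\exp(N^{\zeta-s+o(1)})$, and w.h.p. $W\le N^{\zeta-s+o(1)}$.

Let $\delta>0$ be small. The choice $s=-\delta$ gives $\Sigma\le N^{\zeta+\delta+o(1)}<K$, so $j_*=n$. Next use (3.3.3) with $\kappa'=\kappa+\delta/4$, summed over paths with at most $N^{\zeta-\delta/2}$ flips. This gives $\Sigma>N^{\zeta-\delta/2}$. The choice $s=\delta$ then gives $\sum d_i\le3\delta\Sigma$. Since $\delta$ is arbitrary, w.h.p. $\Sigma=N^{\zeta+o(1)}$ and $\sum d_i=o(\Sigma)$.

Finally, list the weights in the order in which they are first flipped, using a random order within each step. By permutation invariance, each entry is uniform among the untouched weights of the current machine. While the list has at most $K$ entries, the next one therefore lies in $[N]$ with conditional probability at least $\gamma^2/2$. By the Chernoff bound, summed over list lengths above $N^{\zeta/2}$, w.h.p. at least a fraction $\gamma^2/4$ of the list lies in $[N]$. All but $o(\Sigma)$ of these weights are flipped exactly once. So the student has between $c\Sigma$ and $\Sigma$ wrong weights. ∎

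## 4. Summary.

Unrealizable learning in a binary perceptron has been studied with the gap between teacher and student crossed in $n$ equal steps, on one set of Gaussian inputs satisfying (2.3). For $1\ll n\alpha\ll\sqrt N\ln N$, almost every step flips a fraction $(1+o(1))\rho$ of the weights and almost no flip is undone. The excess error is then proportional to $\ln^2(n\alpha)/(n\alpha^2)$. For bounded $\alpha$, optimal learning sets in at the chain length $n_c$.

The results concern one training rule, exact error minimization, and its computational cost is not considered. For $0<\lambda\le2\sqrt2/3$ the error of the student itself has not been determined. Chains of the tree committee machines of [1] have not been treated.

## A. Reuse of the Training Set

*Proof of Lemma 2.* For each of the $t$ steps, specify a violated inequality in (3.1.4): its scale $k_j$, its sets and the sign of the deviation. There are at most $\exp(Ctk_+\ln(eM/k_+))$ choices, so it is enough to consider one.

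Each violation has the form
$$\pm\sum_\mu\big(f_j(\xi^\mu)-\mathbb Ef_j\big)>\varepsilon P\sqrt{k_j/N}.$$
Here $f_j=(a_S-a_{S'})^2$, or $f_j=\sqrt{m/k_j}\,|\bar y||a_S|$ with $S'=\emptyset$. Let $T_j=S\triangle S'$, and write the fields of $u^S$ and $u^{S'}$ as $\chi_j\pm\sqrt{k_j}z_j$, where the second term collects the components in $T_j$. Then $z_j$ is Gaussian with variance at most 2. Since $|\bar y|\le|u\cdot\xi|/\sqrt m$, in both cases
$$0\le f_j\le(1+2|z_j|)\,\mathbf 1\{|\chi_j|\le\sqrt{k_j}|z_j|\}.\tag{A.1}$$

Put $F_j=\pm\sqrt{k_-/k_j}\,f_j$ and $\omega=\sqrt{k_-/N}$. For $0<\theta\le t^{-1/2}$ let $Z_j=e^{\theta F_j}-1$.

Condition on the components in $\bigcup_jT_j$. There are at most $2tk_+\le\min(m,N)/2$ of them, and they determine all $z_j$. Take a set $J$ of $r$ of the steps, and reveal the other components in order of increasing machine size. The first $\chi_j$ has conditional variance at least $N/2$, and each later one at least $m/2$. Bounding their densities, and using $|Z_j|\le\theta|F_j|e^{\theta|F_j|}$ with (A.1), gives
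$$\mathbb E\prod_{j\in J}|Z_j|\le\sqrt{\frac mN}\left(C\theta\sqrt{\frac{k_-}m}\right)^r\mathbb E\prod_{j\in J}(1+2|z_j|)^2e^{\theta(1+2|z_j|)} .$$
By Hölder's inequality and $r\theta^2\le1$, the last expectation is at most $(Cr)^r$. Using $\binom tr\le(et/r)^r$ and $t^2k_-\le cm$,
$$\sum_{|J|\ge2}\mathbb E\prod_{j\in J}|Z_j|\le\sqrt{\frac mN}\sum_{r\ge2}\left(Ct\theta\sqrt{\frac{k_-}m}\right)^r\le Ct\theta^2\omega .$$
The same density bound gives
$$\mathbb EZ_j\le\theta\mathbb EF_j+\theta^2\,\mathbb E\big[F_j^2e^{\theta|F_j|}\big]\le\theta\mathbb EF_j+C\theta^2\omega .$$
Expanding $\prod_j(1+Z_j)$ now yields
$$\mathbb E\exp\Big(\theta\sum_j(F_j-\mathbb EF_j)\Big)\le\exp(Ct\theta^2\omega).\tag{A.2}$$

If all $t$ violations occur, the sum of $\sum_j(F_j-\mathbb EF_j)$ over the $P$ independent examples exceeds $t\varepsilon P\omega$. By (A.2) this has probability at most $\exp(Pt\omega(C\theta^2-\varepsilon\theta))$. Take $\theta=c\varepsilon/\sqrt t$. ∎

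## B. Asymptotics for One Step

In this appendix all probabilities are conditional on $\mathcal F_i$, and $(i,u)$ is regular.

*Proof of Lemma 3.* Write $H=H_i$ and $G=(\sqrt2VH)^{1/2}$. By (3.2.1), $G=o(V)$ and $\bar k=o(m)$. Uniformly for $k=x\rho\nu\le2\bar k$,
$$PD(k)\sim V\sqrt x,\qquad P\Delta(k)\sim\tfrac34Gx .\tag{B.1}$$
The second relation follows from (3.1.2) and the choice of $\rho$, because
$$\frac{1}{G^2}\left(\frac{2P\rho}{\pi}\sqrt{\frac\nu m}\right)^2=\frac{\sqrt2\,\Lambda\sqrt\rho}{\pi\ell}\to\frac9{16}.$$
This is the origin of the constant in (2.1.1). As in the random energy model [10], the best gain at size $x$ should be $G(x^{3/4}-\frac34x)$, which is largest at $x=1$.

If $x>16$, compare $S$ with $\emptyset$. By (3.1.1), $\Pr(g(S)\ge0)$ is at most
$$\exp\left(-(1-C\varepsilon)\tfrac{9\sqrt2}{32}Hx^{3/2}\right)\le e^{-9Hx/8}\le e^{-H(x+I(x))}.$$
This proves (3.2.2) in that range, since $e^{-Hx}=\rho^{|S|}$.

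Now let $x\le16$. We choose $\delta$ small, then an integer $r$ large, then $\varepsilon$ small. Let $k_*=\lceil\rho\nu\rceil$. Form $r$ groups, each of $k_*$ blocks of $L=\lfloor\nu/(rk_*)\rfloor$ weights, with all blocks disjoint. Then $\ln L\sim\ell$. Let $A_j$ be the family of sets that consist of one weight from each block of group $j$, so $\ln|A_j|\sim H$. The set $S$ will be compared with the best member of each family.

*The mean of the maximum.* We first show that
$$\mathbb E\max_{T\in A_j}X(T)\ge(1-C\sqrt\varepsilon)G .\tag{B.2}$$
Let $Y(T)=\psi\sum_{l\in T}z_l$, with independent standard Gaussians $z_l$ and $\psi^2=2P/(\pi\sqrt{2k_*\nu})$. Then $PD(d)\ge\psi^2d$ for $d\le2k_*$. Maximizing block by block gives
$$\mathbb E\max Y\sim\psi k_*\sqrt{2\ln L}\sim G .$$
Following the interpolation in [11], put $\beta=\sqrt{H/(\varepsilon V)}\to0$ and
$$\Phi(s)=\frac1\beta\,\mathbb E\ln\sum_{T\in A_j}e^{\beta(\sqrt sX(T)+\sqrt{1-s}\,Y(T))}.$$
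Let $\langle\cdot\rangle$ average over two independent sets $T,T'$ with these Boltzmann weights.

A sign $y$ with mean $\bar y$ satisfies
$$\mathbb E(y-\bar y)f(y)=\tfrac12(1-\bar y^2)\int_{-1}^1f'.$$
Apply this to $f(y^\mu)=\langle a_T^\mu\rangle$, whose derivative is $\frac12\beta\sqrt s\,\langle(a_T^\mu-a_{T'}^\mu)^2\rangle$. This derivative varies by a factor of at most $e^{8\beta}$ on $[-1,1]$. Together with Gaussian integration by parts for $Y$, this gives
$$\Phi'(s)\ge\frac\beta4\,\mathbb E\Big\langle e^{-8\beta}\sum_\mu\big(1-(\bar y^\mu)^2\big)(a_T^\mu-a_{T'}^\mu)^2-\psi^2|T\triangle T'|\Big\rangle .$$
The terms containing $\bar y$ total at most $B(T)+B(T')=O(G)=o(V)$. Regularity therefore gives $\Phi'\ge-C\beta\varepsilon V$, and
$$\mathbb E\max X\ge\mathbb E\max Y-C\beta\varepsilon V-\beta^{-1}\ln|A_j|.$$
This is (B.2).

*Concentration.* Fix $T_j\in A_j$ and put
$$F=\frac1r\sum_j\Big[\max_{T\in A_j}X(T)-X(T_j)\Big].$$
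As a function of $y$, this is a maximum of affine functions with gradients $r^{-1}\sum_j(a_{T'_j}-a_{T_j})$, where $T'_j\in A_j$. Sets from different families always have symmetric difference $2k_*$. By polarization and (3.1.4), two different terms of a gradient thus have scalar product $O(\varepsilon V)$. So the squared Lipschitz constant of $F$ is at most $CV(1/r+\varepsilon)$.

Talagrand's inequality [12] states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2}$. With (B.2), for large $r$ and small $\varepsilon$,
$$\Pr\big(F<(1-\delta)G\big)\le e^{-18H}.\tag{B.3}$$

*Comparison.* Suppose that $S$ maximizes $g$ and that $F\ge(1-\delta)G$. Let $T'_j$ maximize $X$ on $A_j$, and put $\bar a=r^{-1}\sum_ja_{T_j}$. Averaging the inequalities $g(S)\ge g(T'_j)$ and using (B.1),
$$(y-\bar y)\cdot(a_S-\bar a)\ge F+B(S)-\frac1r\sum_jB(T'_j)\ge G\left(\frac{1+3x}4-\delta-C\varepsilon\right).$$
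On the other hand,
$$|a_S-\bar a|^2=\frac1r\sum_j|a_S-a_{T_j}|^2-\frac1{2r^2}\sum_{j,l}|a_{T_j}-a_{T_l}|^2\le V\left(\sqrt{1+x}-\frac1{\sqrt2}+\frac1r+C\varepsilon\right),$$
and $\sqrt{1+x}-1/\sqrt2\le(1+x)/(2\sqrt2)$. By (3.1.1), for suitable $\delta,r,\varepsilon$ this event has probability at most
$$\exp\left(-H\left[\frac{(1+3x)^2}{8(1+x)}-\frac\eta2\right]\right).$$
The first fraction equals $x+I(x)$, which is less than 18 for $x\le16$. Adding (B.3) proves the lemma. ∎

*Proof of Lemma 4.* Write $U=U_i$, $a_j=a_{\{j\}}$, $X_j=X(\{j\})$ and $\tau=\sqrt{2\kappa'U\ln N}$. Regularity gives, uniformly in $j\ne l$,
$$|a_j|^2\sim U,\qquad a_j\cdot a_l\sim(1-2^{-1/2})U,\qquad B(\{j\})=o(U).$$
Consequently $|a_l-\bar a|^2\sim U/\sqrt2$, where now $\bar a=\nu^{-1}\sum_la_l$.

Fix $j$ and tilt the law of the labels by $e^{\theta X_j}$, with $\theta=(1+\delta)\tau/U\to0$. The labels stay independent, and $\ln\mathbb Ee^{\theta X_j}\sim\theta^2U/2$. Their new means are
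$$\tilde y^\mu=\bar y^\mu+\theta a_j^\mu\big(1-(\bar y^\mu)^2+O(\theta)\big).$$
Under the tilted law, $X_j$ has mean $(1+\delta+o(1))\tau$ and variance $O(U)=o(\tau^2)$. For $l\ne j$,
$$X_l=(1+\delta+o(1))(1-2^{-1/2})\tau+(y-\tilde y)\cdot\bar a+(y-\tilde y)\cdot(a_l-\bar a).$$
The middle term does not depend on $l$ and is $o(\tau)$ w.h.p. By Hoeffding's inequality and a union bound, w.h.p. the last term is at most $(1+\delta)(\sqrt2\kappa')^{-1/2}\tau$ for all $l$.

Since $\kappa'>\sqrt2$, we have $1-2^{-1/2}+(\sqrt2\kappa')^{-1/2}<1$. For small $\delta$, the event
$$\{\tau<X_j<(1+2\delta)\tau,\ \ X_l<\tau\text{ for all }l\ne j\}$$
therefore has tilted probability at least $1/2$. Undoing the tilt, its probability is at least
$$\tfrac12\exp\big(-\theta(1+2\delta)\tau+(1-o(1))\theta^2U/2\big)\ge N^{-\kappa'-C\delta}.$$
These $\nu\geq N$ events are disjoint, and $\delta$ is arbitrarily small. ∎
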